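\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Adom}{\mathcal{A}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of $\epsilon$-Bayes-Optimality for Nonmyopic Gaussian Process Optimization with Macro-Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Kharkovskii, Ling, and Low that their sampling-based policy for \emph{Gaussian process optimization} (GPO) with macro-actions is $\epsilon$-Bayes-optimal. Once the whole history of measurements is whitened, the Lipschitz constants of the rewards simply add up over the stages. A single exponential moment then controls the error of the entire search tree. The only probabilistic inequalities needed are those of Jensen and Markov. The policy and its parameters are unchanged, and the conclusion is stronger: For $H$ stages and macro-actions of length $\kappa$, the factor $\kappa^{2H}$ in the number of samples per stage becomes $\kappa^3$. That number is now polynomial in $H$ and need not depend on the noise variance.
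\end{abstract}

\section{Introduction}
\label{sec:intro}
\emph{Bayesian optimization} (BO) searches for large values of an unknown function under a limited budget of evaluations, usually guided by a \emph{Gaussian process} (GP) belief. The best use of the budget is described by Bellman equations whose expectations generally have no closed form. Kharkovskii, Ling, and Low~\cite{kll} have studied these equations for an agent that, in each of $H$ stages, chooses one of at most $A$ macro-actions (i.e., sequences of $\kappa$ inputs). Their $\epsilon$-Macro-GPO policy replaces each expectation by an average over $N$ samples, and falls back on a deterministic estimate when the result is implausible. Their main theorem~\cite[Theorem~3]{kll} states that $N=\mathcal{O}((\kappa^{2H}/\epsilon^2)\log(\kappa A/\epsilon))$ samples keep the expected performance loss within $\epsilon$.\footnote{Results of~\cite{kll} are numbered as in its arXiv version. As there, $\mathcal{O}(\cdot)$ treats $H$ and the signal and noise variances as constants. Asymptotic expressions are meant for $\epsilon\le1/2$; the explicit bounds below hold for every $\epsilon>0$.}

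The proof in~\cite{kll}, which is the only one we know of, passes through eight lemmas and three preparatory theorems. Its length has two main causes. First, following~\cite{ling}, it measures the sensitivity of the value function to the raw measurements. A change in these also shifts the distribution of all later measurements, so the Lipschitz constant obeys a multiplicative recursion that has to be solved using eigenvalue estimates. Second, as in the analysis of sparse sampling~\cite{kmn}, it requires every node of the search tree to be accurate simultaneously. This takes a Gaussian concentration inequality, a union bound over $(NA)^H$ nodes, and the solution of an implicit inequality for $N$. Recent finite-sample analyses address other settings, such as one-step lookahead~\cite{takeno} or a different planner with bounded rewards~\cite{gss}. This leads to the question studied here: \emph{Can the same guarantee for the same policy be proved without either of these two steps?}

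This paper shows that it can (Section~\ref{sec:main}), by means of two observations:
\begin{enumerate}
\item[(a)] In whitened coordinates, each stage appends an independent standard Gaussian vector to the history, and each reward is $\kappa\sigma_y$-Lipschitz, where $\sigma_y^2$ bounds the prior variance. Lipschitz constants therefore add instead of multiplying.
\item[(b)] By convexity, averaging the errors of $N$ subtrees does not increase a common bound on their exponential moments. The nodes of the tree thus never have to be counted.
\end{enumerate}
The underlying devices are known. Writing a posterior update in terms of a standard Gaussian variable is familiar from the knowledge gradient~\cite{frazier} and from multi-step BO trees~\cite{jiang}, and \cite{kll} itself whitens the newest $\kappa$ measurements. Moment bounds are propagated through sampled trees in~\cite{bg}, and sub-Gaussian bounds through nested sample averages in~\cite{sen}. The last step of the proof is the usual performance difference identity~\cite{kl}. The contribution here is to recognize that, when applied to the whole history, these devices reduce the theorem to four short arguments, given in full in Appendices~\ref{app:lip}--\ref{app:main}.

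\section{Modeling with Gaussian Processes}
\label{sec:model}
\subsection{Notations and Preliminaries}
The setting is that of~\cite{kll}. Let $\mathcal{S}$ be a set of input locations. In stage $t$, the agent holds data $d_t\triangleq\langle\bs_t,\bz_t\rangle$ consisting of locations $\bs_t\triangleq s_0\oplus\dots\oplus s_t$ and measurements $\bz_t\triangleq z_0\oplus\dots\oplus z_t$. Here, $\oplus$ is concatenation and $d_0$ is the prior data. The agent chooses a macro-action $s_{t+1}$ from a nonempty set $\Adom(s_t)\subseteq\mathcal{S}^\kappa$ of size at most $A$ and observes $z_{t+1}\in\mathbb{R}^\kappa$. A candidate macro-action is written as $a$, and maxima and sums over $a$ range over $\Adom(s_t)$. Vectors are columns, and norms and Lipschitz constants are Euclidean.

\subsection{Gaussian Process (GP)}
The unknown function $\{y_s\}_{s\in\mathcal{S}}$ is a zero-mean GP with variances at most $\sigma_y^2$, where $\sigma_y>0$. Each measurement carries independent $\mathcal{N}(0,\sigma_n^2)$ noise with $\sigma_n>0$. Let $\Sigma_{\bs_t\bs_t}$, $\Sigma_{aa}$, and $\Sigma_{a\bs_t}=\Sigma_{\bs_ta}^\top$ be the blocks of the prior covariance matrix of the noisy measurements at $\bs_t\oplus a$. Given $d_t$, the measurements at $a$ are Gaussian with mean and covariance~\cite{gpml}
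\begin{equation}
\mu_{a|d_t}\triangleq\Sigma_{a\bs_t}\Sigma_{\bs_t\bs_t}^{-1}\bz_t\ ,\qquad
\Sigma_{a|\bs_t}\triangleq\Sigma_{aa}-\Sigma_{a\bs_t}\Sigma_{\bs_t\bs_t}^{-1}\Sigma_{\bs_ta}\ .
\label{eq:post}
\end{equation}
Let $C_a$ be the lower triangular Cholesky factor of $\Sigma_{a|\bs_t}$. The data after executing $a$ are then distributed as
\[
d_t^{a,x}\triangleq\langle\bs_t\oplus a,\ \bz_t\oplus(\mu_{a|d_t}+C_ax)\rangle\ ,\qquad x\sim\mathcal{N}(0,I_\kappa)\ .
\]
The choice $x=0$ gives the most likely observations.

\section{$\epsilon$-Bayes-Optimality of Macro-GPO}
\label{sec:main}
\subsection{Problem Formulation}
For an exploration weight $\beta\ge0$, the reward of a macro-action is
\begin{equation}
R(a,d_t)\triangleq\mathbf{1}^\top\mu_{a|d_t}+0.5\beta\log|I+\sigma_n^{-2}\Sigma_{a|\bs_t}|\ .
\label{eq:reward}
\end{equation}
All that matters about the second term is that it does not depend on $\bz_t$. The value $V_0^\pi(d_0)$ of a policy $\pi$ is the expectation of $\sum_{t=0}^{H-1}R(s_{t+1},d_t)$ over the measurements when $s_{t+1}=\pi(d_t)$.

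The Bayes-optimal values and the two approximations used in~\cite{kll} are defined for $t=0,\dots,H-1$ by
\begin{align}
Q_t^*(a,d_t)&\triangleq R(a,d_t)+\E_x\big[V_{t+1}^*(d_t^{a,x})\big]\ ,
& V_t^*(d_t)&\triangleq\max_aQ_t^*(a,d_t)\ ,\label{eq:opt}\\
\mathcal{Q}_t(a,d_t)&\triangleq R(a,d_t)+\frac1N\sum_{\ell=1}^N\mathcal{V}_{t+1}(d_t^{a,x^\ell})\ ,
& \mathcal{V}_t(d_t)&\triangleq\max_a\mathcal{Q}_t(a,d_t)\ ,\label{eq:samp}\\
\mathbb{Q}_t(a,d_t)&\triangleq R(a,d_t)+\mathbb{V}_{t+1}(d_t^{a,0})\ ,
& \mathbb{V}_t(d_t)&\triangleq\max_a\mathbb{Q}_t(a,d_t)\ ,\label{eq:ml}
\end{align}
with $V_H^*=\mathcal{V}_H=\mathbb{V}_H=0$. Each evaluation of $\mathcal{Q}_t$ draws fresh independent samples $x^1,\dots,x^N\sim\mathcal{N}(0,I_\kappa)$. Given $\lambda,\theta>0$, the $\epsilon$-Macro-GPO policy~\cite[equation~(9)]{kll} is
\begin{equation}
\pi^\epsilon(d_t)\triangleq\argmax_aQ_t^\epsilon(a,d_t)\ ,\qquad
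Q_t^\epsilon(a,d_t)\triangleq
\begin{cases}
\mathcal{Q}_t(a,d_t)&\text{if }|\mathcal{Q}_t(a,d_t)-\mathbb{Q}_t(a,d_t)|\le\lambda H+\theta\ ,\\
\mathbb{Q}_t(a,d_t)&\text{otherwise,}
\end{cases}
\label{eq:policy}
\end{equation}
with ties broken by any fixed rule. The expectation over its samples is denoted by $\E_{\pi^\epsilon}$.

\subsection{Performance Guarantee of $\epsilon$-Macro-GPO}
Let $\Psi_t$ be the lower triangular Cholesky factor of $\Sigma_{\bs_t\bs_t}$, and call $\bx_t\triangleq\Psi_t^{-1}\bz_t$ the \emph{whitened history}. The following result is the only estimate on the GP that is needed (see Appendix~\ref{app:lip} for its proof):

\begin{lemma}
\label{lem:lip}
For fixed locations $\bs_t$, the value $V_t^*(d_t)$ is $\kappa\sigma_y(H-t)$-Lipschitz in $\bx_t$. For all $t<H$, $d_t$, and $a$, the function
\[
f_a(x)\triangleq V_{t+1}^*(d_t^{a,x})
\]
is $\kappa\sigma_yH$-Lipschitz on $\mathbb{R}^\kappa$.
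\end{lemma}

Let $K\triangleq\kappa^{3/2}\sigma_yH$. Define the sampling error
\[
\Delta_t(d_t)\triangleq\max_a|\mathcal{Q}_t(a,d_t)-Q_t^*(a,d_t)|\ ,\qquad\Delta_H\triangleq0\ .
\]
Since $|\mathcal{V}_{t+1}-V_{t+1}^*|\le\Delta_{t+1}$, subtracting~\eqref{eq:opt} from~\eqref{eq:samp} gives the standard error recursion~\cite{kll,kmn}
\begin{equation}
|\mathcal{Q}_t(a,d_t)-Q_t^*(a,d_t)|\le|\xi_a|+\frac1N\sum_{\ell=1}^N\Delta_{t+1}(d_t^{a,x^\ell})\ ,\qquad
\xi_a\triangleq\frac1N\sum_{\ell=1}^Nf_a(x^\ell)-\E_x[f_a(x)]\ .
\label{eq:rec}
\end{equation}
It holds whatever values the samples take. For Gaussian samples, it bounds both the mean and the tail of the error (Appendix~\ref{app:samp}):

\begin{theorem}
\label{th:samp}
Suppose that $\lambda>0$, $\delta\in(0,1]$, and $N\ge(4K^2/\lambda^2)\log(2A/\delta)$. Then, for all $t<H$ and $d_t$,
\[
\E[\Delta_t(d_t)]\le\lambda H\qquad\text{and}\qquad P(\Delta_t(d_t)>\lambda H)\le\delta\ .
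\]
\end{theorem}

With all samples set to zero, the same recursion bounds the error due to the most likely observations (Appendix~\ref{app:ml}):

\begin{theorem}
\label{th:ml}
Suppose that $\theta\ge KH=\kappa^{3/2}\sigma_yH^2$. Then,
\begin{equation}
|\mathbb{Q}_t(a,d_t)-Q_t^*(a,d_t)|\le\theta\qquad\text{for all $t<H$, all $d_t$ reachable from $d_0$, and all $a$.}
\label{eq:theta}
\end{equation}
\end{theorem}

In particular, \eqref{eq:theta} holds with some $\theta=\mathcal{O}(\kappa^{H+1/2})$, which is how $\theta$ is specified in~\cite{kll}. The main result allows any $\theta$ with property~\eqref{eq:theta} and uses the values of $\lambda$ and $\delta$ prescribed there\footnote{The argument in~\cite{kll} needs $\delta<1$. Capping $\delta$ at $1$ covers the remaining values of $\epsilon$.} (Appendix~\ref{app:main}):

\begin{theorem}
\label{th:main}
Fix $d_0$, $H\in\mathbb{Z}^+$, $\epsilon>0$, and any $\theta>0$ satisfying~\eqref{eq:theta}. Set $\lambda=\epsilon/(4H^2)$ and $\delta=\min\{1,\epsilon/(8\theta H)\}$. Then, the policy~\eqref{eq:policy} satisfies
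\[
V_0^*(d_0)-\E_{\pi^\epsilon}[V_0^{\pi^\epsilon}(d_0)]\le\epsilon
\]
for every integer
\begin{equation}
N\ge\frac{64\,\kappa^3\sigma_y^2H^6}{\epsilon^2}\log\frac{2A}{\delta}\ .
\label{eq:N}
\end{equation}
In particular, when $\theta=\mathcal{O}(\kappa^{H+1/2})$, it suffices to take $N=\mathcal{O}((\kappa^{2H}/\epsilon^2)\log(\kappa A/\epsilon))$.
\end{theorem}

The next two remarks sharpen~\eqref{eq:N}. Neither is used in the proofs.

\begin{remark}
\label{rem:conc}
The proof of Theorem~\ref{th:samp} uses $K$ only through the moment bound~\eqref{eq:mgf}. The Gaussian concentration inequality~\cite[Theorem~5.5]{blm} states that $\E[e^{r(f(x)-\E[f(x)])}]\le e^{r^2L^2/2}$ for $L$-Lipschitz $f$, standard Gaussian $x$, and real $r$. If one is willing to cite it, then $K^2$ in Theorem~\ref{th:samp} can be replaced by $L^2/2$ for any common Lipschitz constant $L$ of the functions $f_a$. By Lemma~\ref{lem:lip}, $64\kappa^3$ in~\eqref{eq:N} then becomes $32\kappa^2$. The condition on $N$ reads $2Ae^{-N\lambda^2/(2L^2)}\le\delta$, whereas the proof of \cite[Theorem~1]{kll} imposes $2(NA)^He^{-N\lambda^2/(2L^2)}\le\delta$ for its own choice of $L$. So, the explicit sample size in that proof is covered as well.
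\end{remark}

\begin{remark}
If $\theta\ge2KH$, then the fallback in~\eqref{eq:policy} never increases the error. Indeed, by Theorem~\ref{th:ml}, it is used only when $|\mathcal{Q}_t-Q_t^*|>\theta-KH\ge KH\ge|\mathbb{Q}_t-Q_t^*|$. The indicator term in~\eqref{eq:fallback} can then be dropped, and~\eqref{eq:N} suffices with $\delta=1$.
\end{remark}

\section{Discussion}
Table~\ref{tab:compare} lists what replaces each part of the original proof. The improved sample size comes from the choice of coordinates. In~\cite{kll}, the constant playing the role of $K$ is bounded by $\mathcal{O}(\kappa^H\sqrt{H!}\,\sigma_n(1+\sigma_y^2/\sigma_n^2)^H)$. When the noise is small, the posterior mean can indeed be very sensitive to $\bz_t$, but only in directions in which $\bz_t$ hardly varies. Whitening cancels these two effects before any inequality is applied.

\begin{table}[h]
\caption{Steps in the two proofs of $\epsilon$-Bayes-optimality.}
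\label{tab:compare}
\centering
\begin{tabular}{lll}
\hline
Step & In \cite{kll} & Here\\
\hline
Lipschitz continuity & Lemmas 1, 9, 10 and Theorem 4 & Add $\kappa\sigma_y$ per stage\\
Stochastic sampling & Lemmas 2, 3, 4 and Theorem 1 & Exponentiate \eqref{eq:rec}\\
Most likely observations & Theorem 2 & Set the samples in \eqref{eq:rec} to zero\\
Performance loss & Lemmas 5, 6 and an induction & Sum the pointwise bound \eqref{eq:fallback}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
This paper has reproved the $\epsilon$-Bayes-optimality of the $\epsilon$-Macro-GPO policy from a Cholesky factorization and the inequalities of Jensen and Markov, with a number of samples per stage that is polynomial in both $\kappa$ and $H$. The full search tree still has size exponential in $H$. The anytime variant in~\cite{kll}, which is the subject of a separate theorem there, has not been considered.

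\appendices

\section{Proof of Lemma~\ref{lem:lip}}
\label{app:lip}
\begin{proof}
Let $B_a\triangleq\Sigma_{a\bs_t}\Psi_t^{-\top}$. By~\eqref{eq:post}, $\mu_{a|d_t}=B_a\bx_t$ and $\Sigma_{aa}=B_aB_a^\top+C_aC_a^\top$. So, the Cholesky factor for the locations $\bs_t\oplus a$ is
\[
\Psi_{t+1}=\begin{pmatrix}\Psi_t&0\\B_a&C_a\end{pmatrix},
\]
and the whitened history of $d_t^{a,x}$ is $\bx_t\oplus x$.

The row of $B_a$ for a location $s$ has squared norm $\operatorname{var}[y_s]-\operatorname{var}[y_s|d_t]\le\sigma_y^2$. There are $\kappa$ rows, so the reward~\eqref{eq:reward} is $\kappa\sigma_y$-Lipschitz in $\bx_t$.

In~\eqref{eq:opt}, $V_{t+1}^*$ is evaluated at the whitened history $\bx_t\oplus x$, and neither the distribution of $x$ nor the set of macro-actions depends on $\bx_t$. Expectations and maxima preserve a common Lipschitz constant. Starting from $V_H^*=0$, each stage therefore adds at most $\kappa\sigma_y$ to the constant, which proves the first claim. The second is the first at stage $t+1$, with only $x$ varying.
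\end{proof}

\section{Proof of Theorem~\ref{th:samp}}
\label{app:samp}
\begin{proof}
Let $x,x'\sim\mathcal{N}(0,I_\kappa)$ be independent, let $r\in\mathbb{R}$, and put $v\triangleq rK(x-x')$, whose components are $\mathcal{N}(0,2r^2K^2)$. Then,
\begin{equation}
\begin{aligned}
\E\big[e^{r(f_a(x)-\E[f_a(x)])}\big]
&\le\E\big[e^{r(f_a(x)-f_a(x'))}\big]
=\E\big[\cosh\big(r(f_a(x)-f_a(x'))\big)\big]\\
&\le\E\Big[\cosh\sqrt{\textstyle\kappa^{-1}\sum_{i=1}^\kappa v_i^2}\,\Big]
\le\frac1\kappa\sum_{i=1}^\kappa\E[\cosh v_i]=e^{r^2K^2}.
\end{aligned}
\label{eq:mgf}
\end{equation}
The first line is the usual symmetrization: Apply Jensen's inequality in $x'$, then exchange $x$ and $x'$. The second line uses Lemma~\ref{lem:lip} and the convexity of $\cosh\sqrt u=\sum_{j\ge0}u^j/(2j)!$ for $u\ge0$.

Put $\eta\triangleq N\lambda/(2K^2)$, so that the assumption on $N$ reads $2A\le\delta e^{\eta\lambda/2}$. Applying~\eqref{eq:mgf} with $r=\pm\eta/N$ to the $N$ independent samples,
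\begin{equation}
\E[e^{\eta|\xi_a|}]\le\E[e^{\eta\xi_a}]+\E[e^{-\eta\xi_a}]\le2e^{\eta^2K^2/N}=2e^{\eta\lambda/2}\le\delta e^{\eta\lambda}/A\ .
\label{eq:one}
\end{equation}
We claim that $\E[e^{\eta\Delta_t(d_t)}]\le(\delta e^{\eta\lambda})^{H-t}$ for every $d_t$. This is trivial for $t=H$. For $t<H$, use~\eqref{eq:rec}, bound the maximum over $a$ by a sum, and apply the convexity of the exponential:
\[
e^{\eta\Delta_t(d_t)}\le\sum_ae^{\eta|\xi_a|}\cdot\frac1N\sum_{\ell=1}^N\exp\big(\eta\Delta_{t+1}(d_t^{a,x^\ell})\big)\ ,
\]
where each $a$ has its own samples $x^\ell$. Condition on the samples drawn at $d_t$. They determine every $\xi_a$ and every $d_t^{a,x^\ell}$, while the subtrees use fresh samples. By the induction hypothesis, each inner average thus has conditional expectation at most $(\delta e^{\eta\lambda})^{H-t-1}$. Summing~\eqref{eq:one} over $a$ proves the claim.

Hence, $\E[e^{\eta(\Delta_t(d_t)-\lambda H)}]\le\delta\le1$ for $t<H$. Jensen's inequality gives the bound on the mean, and Markov's inequality gives the bound on the tail.
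\end{proof}

\section{Proof of Theorem~\ref{th:ml}}
\label{app:ml}
\begin{proof}
Setting every sample in the tree to $0$ turns~\eqref{eq:samp} into~\eqref{eq:ml}. In that case, Lemma~\ref{lem:lip} and $\E\lVert x\rVert\le\sqrt\kappa$ give
\[
|\xi_a|=|f_a(0)-\E_x[f_a(x)]|\le\kappa\sigma_yH\,\E\lVert x\rVert\le K\ .
\]
By~\eqref{eq:rec}, the error grows by at most $K$ per stage, so it never exceeds $KH$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}
\begin{proof}
Fix $d_t$ and write $\Delta\triangleq\Delta_t(d_t)$. If $\Delta\le\lambda H$, then~\eqref{eq:theta} and the triangle inequality show that the test in~\eqref{eq:policy} passes for every $a$, so $Q_t^\epsilon=\mathcal{Q}_t$. Otherwise, $Q_t^\epsilon(a,d_t)$ is one of two estimates with errors at most $\Delta$ and $\theta$, respectively. In both cases,
\begin{equation}
\max_a|Q_t^\epsilon(a,d_t)-Q_t^*(a,d_t)|\le\Delta+\theta\cdot1_{\{\Delta>\lambda H\}}\ .
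\label{eq:fallback}
\end{equation}
Since $s_{t+1}=\pi^\epsilon(d_t)$ maximizes $Q_t^\epsilon$, its loss $V_t^*(d_t)-Q_t^*(s_{t+1},d_t)$ is at most twice the left-hand side. Condition~\eqref{eq:N} is exactly the assumption of Theorem~\ref{th:samp}, so
\[
\E\big[V_t^*(d_t)-Q_t^*(s_{t+1},d_t)\,\big|\,d_t\big]\le2(\lambda H+\theta\delta)\ .
\]
Now take expectations over both the measurements and the samples in a run of $\pi^\epsilon$. All terms are integrable, as there are finitely many sequences of locations and, for each, the rewards and optimal values are Lipschitz in the measurements. By~\eqref{eq:opt}, $\E[Q_t^*(s_{t+1},d_t)]=\E[R(s_{t+1},d_t)+V_{t+1}^*(d_{t+1})]$. The losses therefore telescope:
\[
V_0^*(d_0)-\E_{\pi^\epsilon}[V_0^{\pi^\epsilon}(d_0)]
=\sum_{t=0}^{H-1}\E\big[V_t^*(d_t)-Q_t^*(s_{t+1},d_t)\big]
\le2H(\lambda H+\theta\delta)\le\frac\epsilon2+\frac\epsilon4<\epsilon\ .
\]
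Finally, if $\theta=\mathcal{O}(\kappa^{H+1/2})$, then $\log(2A/\delta)=\mathcal{O}(\log(\kappa A/\epsilon))$. For $H\ge2$, the last assertion follows from~\eqref{eq:N} because $\kappa^3\le\kappa^{2H}$. For $H=1$, we have $\mathcal{Q}_0=\mathbb{Q}_0=Q_0^*=R$, so $\pi^\epsilon$ is optimal for every $N\ge1$.
\end{proof}

\end{document}
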